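\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Dividend and Capital Injection Optimization with Transaction Costs under a Single Moment Bound on the Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider an insurance company whose reserve has no upward jumps and whose law is unknown and may change over time. The company knows only a positive lower bound on the drift and an upper bound on one generalized moment $\int m\,\rd\upsilon$ of the claim intensity $\upsilon$, which also limits the Gaussian part. Here $m$ is smooth, increasing, superlinear at infinity, and of order between linear and quadratic at zero. Dividends and capital injections may both carry fixed costs. Ruin is either forbidden or charged a continuous penalty of at most linear growth, subject to a mild condition at zero. We prove that a two-threshold dividend strategy maximizes the worst-case value, for all such data and simultaneously for all initial reserves, if and only if $1/m$ is convex. The condition covers variance, power and exponential moment bounds. As an example, we obtain a square-root law for the optimal barrier under a variance bound, with compulsory injections and no fixed costs.
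\end{abstract}

\section{Introduction}\label{sec:1}

This paper asks how an insurer should pay dividends and raise capital when it does not know the law of its claims. The question arises from the work of Wang, Wang and Wu \cite{WWW}. Their reserve is a \emph{spectrally negative L\'evy} (SNL) process with finite mean and piecewise smooth scale function. Every deficit must be covered at a proportional cost, and every dividend bears a fixed cost. They show that a $(z_1,z_2)$ strategy is optimal: when the reserve reaches $z_2$, pay it down to $z_1$. A parallel result is in \cite{JMP}, and the case without fixed costs is treated in \cite{APP07,Noba}. No shape condition on the L\'evy measure is needed, so the \emph{form} of the optimal strategy is known even when the claims are not. Its \emph{levels}, however, depend on the whole scale function.

Once ruin is allowed, even the form depends on the claims, since several dividend bands may be needed \cite{Gerber,AM,APP15}. The standard sufficient conditions for a single band are complete monotonicity or log-convexity of the L\'evy density or tail. See \cite{L08} for the classical problem, \cite{L09} for fixed costs, \cite{LR} for affine penalties at ruin, and \cite{GK,LP} for optional injections. Such conditions are hard to confirm from data, whereas a moment of the claims is comparatively easy to bound.

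We therefore assume only that, at every instant, the drift $\beta_t$, the Gaussian coefficient $\sigma_t$ and the claim intensity $\upsilon_t$ satisfy
\[
\beta_t\ge\mu>0,\qquad m_0\sigma_t^2+\int_0^\infty m(y)\,\upsilon_t(\rd y)\le1 .
\]
Here $m$ is a given function, regular in the sense of \eqref{m} below, and $m_0=\lim_{y\downarrow0}m(y)/y^2$. The company maximizes its worst-case value over all such models. Our results are as follows.

(i) If $1/m$ is convex, one $(z_1,z_2)$ strategy, combined with a single refinancing level, is optimal for all initial reserves (Theorem \ref{main}). This holds for arbitrary fixed costs on dividends and on injections. It holds with compulsory injections, and also with any continuous nonnegative ruin penalty of at most linear growth. When injections have no fixed cost, we impose a mild condition on the penalty near zero.

(ii) If $1/m$ is not convex, there are a drift bound and a bounded increasing penalty for which, without injections or fixed costs, no $(z_1,z_2)$ strategy is optimal for all initial reserves (Theorem \ref{converse}).

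(iii) Under a variance bound $\sigma^2$, with compulsory injections at unit price $\phi$, discount rate $q$ and no fixed costs, an optimal barrier lies between one half of $\sigma\sqrt{(\phi-1)/q}$ and that number itself (Proposition \ref{example}).

Thus the shape conditions on an unknown L\'evy measure are replaced by a necessary and sufficient condition on a function that the company chooses.

The closest work on robust dividends perturbs a reference model. In \cite{CCY} the drift of a diffusion is uncertain, and \cite{BDG} takes a similar penalized approach with reinsurance and injections. The paper \cite{ADF} treats ergodic singular control with uncertain drift and jump intensity. Here there is no reference model, and the claim sizes are unknown. Optimizing against all laws with given moments goes back to Scarf's one-period inventory rule \cite{Scarf}. Moment bounds for ruin appear in \cite{BC}, and a sharp bound under conditional means and variances in \cite{DS}. From this tradition we borrow the dual method, which bounds a function by an affine function and a multiple of $m$. Our models are described through semimartingale characteristics as in \cite{NN}. The area condition that fixes $z_1$ and $z_2$ is familiar from \cite{HST}, and we mollify in the verification step as in \cite{WWW}. The main new ingredient is the tangent line argument of Lemma \ref{shape}, which replaces scale function analysis.

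Section \ref{sec:2} states the problem. Section \ref{sec:3} defines the candidate strategies and solves a truncated version of the dynamic programming equation. Section \ref{sec:4} contains two verification lemmas and the two theorems. Section \ref{sec:5} gives the example.

\section{Formulation of the worst-case optimization problem}\label{sec:2}

A \emph{moment function} is a function $m\in C^1(0,\infty)$ with $m>0$, $m'>0$ and
\begin{equation}\label{m}
\lim_{y\downarrow0}\frac{m(y)}{y}=0,\qquad m_0:=\lim_{y\downarrow0}\frac{m(y)}{y^2}\in(0,\infty],\qquad \lim_{y\to\infty}\frac{m(y)}{y}=\infty .
\end{equation}
Put $\lambda=1/m$. Under our moment bound, $\lambda(y)$ is the highest possible rate of claims of size $y$.

Let $\Omega$ be the space of c\`adl\`ag paths that start at $0$ and have no upward jumps. It carries the coordinate process $X$ and the right-continuous canonical filtration. Fix $\mu>0$. The class $\mathcal P$ consists of the laws $\rP$ under which
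\[
X(t)=\int_0^t\beta_s\,\rd s+M(t),\qquad M(t)=M^c(t)-\int_0^t\!\!\int_0^\infty y\,\big(N(\rd s,\rd y)-\upsilon_s(\rd y)\rd s\big).
\]
Here $M^c$ is a continuous martingale with $\rd\langle M^c\rangle_s=\sigma_s^2\,\rd s$, the measure $N$ counts the claims $-\Delta X$ and has compensator $\upsilon_s(\rd y)\rd s$, and $\beta$ is predictable and bounded. We require
\begin{equation}\label{class}
\beta_s\ge\mu,\qquad m_0\sigma_s^2+\int_0^\infty m(y)\,\upsilon_s(\rd y)\le1,
\end{equation}
with $\infty\cdot0=0$. By \eqref{m}, $m(y)$ dominates a multiple of $y^2\wedge y$. Splitting the jumps at size $1$ and using Doob's inequality, we get a constant $C$ depending only on $m$ such that
\begin{equation}\label{doob}
\rE\sup_{s\le t}|M(s)|\le C(\sqrt t+t),\qquad \rP\in\mathcal P .
\end{equation}

\begin{rem}
The function $1/m$ is convex whenever $m$ is log-concave. Examples are the positive multiples of $y^p$ with $1<p\le2$, of $y^2(1+y)^{p-2}$ with $p>1$, and of $\re^{\vartheta y}-1-\vartheta y$ with $\vartheta>0$. Every SNL process with finite positive mean belongs to such a class: take a small multiple of $y\sum_j(1-\re^{-y/a_j})$, with $a_j\to\infty$ fast enough. Convexity of $1/m$ can fail for convex $m$. For $m(y)=y^2+y^{14}$ and $t=y^{12}$ we have $2(m')^2-mm''=y^2(6-72t+210t^2)$, which is negative at $t=1/6$.
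\end{rem}

The discount rate is $q>0$. Each dividend costs $c\in[0,\infty)$. An injection of size $\eta$ costs $k+\phi\eta$, where $\phi>1$ and $k\in[0,\infty]$. Ruin with deficit $d\ge0$ costs $\Pi(d)$. Throughout we assume one of the following.
\begin{itemize}
\item[(C1)] $\Pi\equiv\infty$ and $k<\infty$.
\item[(C2)] $\Pi:[0,\infty)\to[0,\infty)$ is continuous with at most linear growth. If $k=0$, then $\Pi(d)-\phi d$ is monotone near $d=0$.
\end{itemize}
The cost structure of \cite{WWW} is (C1) with $k=0$ and $c>0$. Limited liability is $\Pi\equiv0$.

Given $x\ge0$, a strategy is a pair $(D,R)$ of adapted, non-decreasing, c\`adl\`ag processes on $\Omega$ with $D(0-)=R(0-)=0$. In particular, strategies are not randomized. The reserve and the ruin time are
\[
U(t)=x+X(t)-D(t)+R(t),\qquad U(0-)=x,\qquad \tau=\inf\{t\ge0;\,U(t)<0\}.
\]
The strategy is \emph{admissible} if the following hold on every path:
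\begin{itemize}
\item transactions leave a non-negative reserve, that is, $\int\mathbf 1_{\{U(t)<0\}}\rd(D+R)(t)=0$;
\item $D$ is a step function if $c>0$, and $R$ is a step function if $k>0$;
\item $R\equiv0$ if $k=\infty$.
\end{itemize}
Put
\[
G(t)=\int_{[0,t]}\re^{-qs}\big(\rd D(s)-\phi\,\rd R(s)\big)-\sum_{s\le t}\re^{-qs}\big(c\mathbf 1_{\{\Delta D(s)>0\}}+k\mathbf 1_{\{\Delta R(s)>0\}}\big)
\]
and
\[
J(x;D,R,\rP)=\rE\big[G(\tau)-\re^{-q\tau}\Pi(-U(\tau))\mathbf 1_{\{\tau<\infty\}}\big],
\]
with $J=-\infty$ if the expected costs are infinite. Admissibility gives $D(t)\le x+R(t)+\sup_{s\le t}X(s)$. Hence, for every stopping time $T$,
\begin{equation}\label{budget}
\rE\int_{[0,T]}\re^{-qt}\rd D(t)\le x+C_{\rP}+\rE\int_{[0,T]}\re^{-qt}\rd R(t),
\end{equation}
where, by \eqref{doob}, $C_{\rP}$ is finite and depends on $\rP$ only through the bound on $\beta$. So $J$ is well defined. The optimal value is
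\[
V(x)=\sup_{(D,R)}\ \inf_{\rP\in\mathcal P}J(x;D,R,\rP),
\]
and an admissible strategy attaining the supremum is called \emph{maximin}.

We note that
\begin{equation}\label{finite}
V(0)>-\infty .
\end{equation}
Under (C2), do nothing; the deficit at ruin is then at most $|M(\tau)|$. Under (C1), pay no dividends and raise the reserve to $1$ whenever it enters $(-\infty,0)$. Both $R(t)$ and the number of injections up to time $t$ are then at most $1+\sup_{s\le t}|M(s)|$. In either case \eqref{doob} gives \eqref{finite}.

For $f$ of at most linear growth on the left of $x$ and differentiable at $x$, define
\[
\cK f(x)=\sup_{y>0}\lambda(y)\big[f(x)-yf'(x)-f(x-y)\big].
\]
Derivatives at $0$ are taken from the right. Letting $y\to\infty$ shows that $\cK f\ge0$. The \emph{Hamilton--Jacobi--Bellman--Isaacs} inequalities of the problem are
\begin{align}
\mu f'(x)-qf(x)&\le\cK f(x), && x\ge0,\label{H1}\\
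f(x')-f(x)&\ge x'-x-c, && 0\le x\le x',\label{H2}\\
f(x')-f(x)&\le k+\phi(x'-x), && x\le x',\ x'\ge0,\label{H3}\\
f(-d)&\ge-\Pi(d), && d>0.\label{H4}
\end{align}

\section{The $(z_1,z_2;b,S)$ type strategy and a truncated equation}\label{sec:3}

Let $0\le b\le z_1\le z_2<\infty$ and let $S\subseteq[0,\infty)$ be a Borel set. The $(z_1,z_2;b,S)$ \emph{strategy} acts as follows.
\begin{itemize}
\item If $z_1<z_2$, the reserve is paid down to $z_1$ whenever it is at least $z_2$. If $z_1=z_2$, it is reflected downwards at that level.
\item When the reserve enters $(-\infty,0)$ with deficit $d\ge0$, it is raised to $b$ if $d\in S$. Otherwise no more capital is injected and ruin occurs.
\end{itemize}
If $b=0$, we require that $S$ either contains or is disjoint from some interval $[0,d_0)$ with $d_0>0$. The first possibility is the \emph{reflecting case}. In that case we also require $z_2>0$, and the rule means reflection at $0$ until a claim leaves a deficit outside $S$. When $S=\emptyset$ we speak simply of a $(z_1,z_2)$ strategy.

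These strategies are defined on every path by first passage times and Skorokhod maps (see \cite{KLRS} for an interval). Apart from reflection, two successive transactions of the same kind are separated by an oscillation of $X$ of a fixed minimal size. Their times therefore do not accumulate.

To find the parameters, fix $n\ge1$ and put $\lambda_n(y)=\lambda(y+1/n)$. This function is bounded, and $y\lambda_n(y)\to0$ as $y\to\infty$. Let $\cK_n$ be $\cK$ with $\lambda_n$ in place of $\lambda$, so that $0\le\cK_nf\le\cK f$. For $A\in\mathbb R$ put
\[
w_A(x)=\max\{-\Pi(-x),\,A+\phi x\},\qquad x\le0 .
\]
If $k=\infty$, we take $A=-\infty$ throughout. In all cases $w_A$ is continuous with at most linear growth. Consider the equation
\begin{equation}\label{eqn}
\mu v'-qv=\cK_nv\ \text{ on }[0,\infty),\qquad v(0)=\theta,\qquad v=w_A\ \text{ on }(-\infty,0).
\end{equation}
A jump of $v$ at $0$ is allowed.

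\begin{lem}\label{exist}
Equation \eqref{eqn} has a unique solution of class $C^1$ on $[0,\infty)$. Both $v$ and $v'$ depend continuously on $(\theta,A)$, locally uniformly on $[0,\infty)$. For each $x\ge0$, $v'(x)$ is strictly increasing in $\theta$.
\end{lem}

\begin{proof}
Since $\mu+y\lambda_n(y)$ lies between two positive constants, the equation is equivalent to
\begin{equation}\label{volterra}
v'(x)=\sup_{y>0}\frac{qv(x)+\lambda_n(y)\big(v(x)-v(x-y)\big)}{\mu+y\lambda_n(y)} .
\end{equation}
If $v$ is continuous on $[0,\infty)$, so is the right-hand side. To see this, use $\ell=x-y$ as the variable and treat $\ell<0$ and $0\le\ell\le x$ separately; the value at $y=0$ equals the limit as $y\to\infty$. The right-hand side is also Lipschitz in $A$, and in $v$ for the supremum norm on $[0,x]$, with constants independent of $x$. Picard iteration and Gronwall's inequality give the first two assertions.

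Let $g$ be the difference of the solutions for $\theta'>\theta$. Then $g=0$ on $(-\infty,0)$ and $g(0)>0$. By \eqref{volterra}, $g'(x)>0$ whenever $g$ is non-decreasing on $[0,x]$. Hence $g'(0)>0$, and $g'$ has no first zero.
\qed
\end{proof}

The next lemma is the only place where convexity of $1/m$ is used.

\begin{lem}\label{shape}
Suppose that $\lambda$ is convex. Let $v$ solve \eqref{eqn}, and put $u=v'$.
\begin{itemize}
\item[(i)] The function $\re^{-qx/\mu}u(x)^+$ is non-increasing on $[0,\infty)$.
\item[(ii)] The function $u$ is quasi-convex on $[0,\infty)$, that is, its sublevel sets are intervals.
\item[(iii)] Suppose that $u$ is non-decreasing on $[z,\infty)$ for some $z\ge0$. Let $\bar v$ equal $v$ up to $z$, and the tangent line at $z$ afterwards. Then $\mu\bar v'-q\bar v\le\cK_n\bar v$ on $[0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $x_0>0$. Let $T$ be the tangent line of $v$ at $x_0$, let $p=u(x_0)$ be its slope, and put $f=v-T$. Then
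\[
\cK_nv(x_0)=\sup_{\ell<x_0}\lambda_n(x_0-\ell)\big(T(\ell)-v(\ell)\big).
\]
The expression under the supremum tends to $0$ as $\ell\to-\infty$ and as $\ell\uparrow x_0$. If the supremum is positive, it therefore equals $L\lambda_n(x_0-\ell)$ for some $\ell<x_0$, where $L=T(\ell)-\min\{v(\ell),v(\ell-)\}>0$. In this case put $\Lambda(x)=\lambda_n(x-\ell)$. If the supremum is zero, put $\ell=0$, $L=0$ and $\Lambda\equiv0$.

Now keep $\ell$ fixed and let $x>\ell^+$ vary. Equation \eqref{eqn} gives
\[
\mu u(x)-qv(x)\ge\Lambda(x)\big[L+f(x)-(x-\ell)f'(x)\big],
\]
which is the same as
\begin{equation}\label{key}
\big(\mu+(x-\ell)\Lambda(x)\big)f'(x)-\big(q+\Lambda(x)\big)f(x)\ge H(x):=qT(x)-\mu p+L\Lambda(x).
\end{equation}
The function $H$ is convex and $C^1$, with $H(x_0)=0$ and $H'(x_0)\le qp$. Since $f(x)=o(|x-x_0|)$ and $f'=u-p$, \eqref{key} yields
\begin{equation}\label{dini}
\limsup_{x\uparrow x_0}\frac{u(x_0)-u(x)}{x_0-x}\le\frac{H'(x_0)}{\mu+(x_0-\ell)\Lambda(x_0)}\le\frac{qp^+}{\mu}.
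\end{equation}
The continuous function in (i) thus has a non-positive upper left Dini derivative at every $x_0>0$. This proves (i).

There are two alternatives at $x_0$.
\begin{itemize}
\item[(a)] $H'(x_0)<0$. By \eqref{dini}, $u>u(x_0)$ immediately to the left of $x_0$.
\item[(b)] $H'(x_0)\ge0$. By convexity, $H\ge0$ on $[x_0,\infty)$. As $f(x_0)=0$, \eqref{key} gives first $f\ge0$ and then $f'\ge0$ there. So $u\ge u(x_0)$ on $[x_0,\infty)$.
\end{itemize}
If $u$ were not quasi-convex, its maximum over some compact interval would exceed both endpoint values. At a maximum point both alternatives would fail. This proves (ii).

In (iii), equality holds on $[0,z]$. Fix $x>z$ and take $x_0\in(z,x)$. Alternative (a) is excluded, so $H(x)\ge0$ and
\[
\mu p-qT(x)\le L\Lambda(x)\le\sup_{\ell\le x_0}\lambda_n(x-\ell)\big(T(\ell)-v(\ell)\big).
\]
Let $x_0\downarrow z$. The left-hand side tends to $\mu\bar v'(x)-q\bar v(x)$. The right-hand side tends to $\cK_n\bar v(x)$, because $(1+|\ell|)\lambda_n(x-\ell)$ is bounded.
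\qed
\end{proof}

We now choose $\theta$ to match the dividend cost and $A$ to match the injection cost.

\begin{prop}\label{tuned}
Suppose that $\lambda$ is convex. There are a solution $v_n$ of \eqref{eqn}, with parameters $(\theta_n,A_n)$, and levels $0\le b_n\le z_{1,n}\le z_{2,n}<\infty$ with the following properties.
\begin{itemize}
\item[(i)] The derivative $u_n=v_n'$ is positive. It is at most $1$ on $[z_{1,n},z_{2,n}]$ and at least $1$ elsewhere on $[0,\infty)$. Moreover,
\[
u_n(z_{2,n})=1,\qquad v_n(z_{2,n})\le\frac{\mu}{q},\qquad\int_{z_{1,n}}^{z_{2,n}}(1-u_n)\,\rd x=c,
\]
and $z_{1,n}=z_{2,n}$ if $c=0$.
\item[(ii)] The function $V_n(x)=v_n(x\wedge z_{2,n})+(x-z_{2,n})^+$ satisfies \eqref{H1}--\eqref{H4}.
\item[(iii)] If $k<\infty$, then $A_n+k=V_n(b_n)-\phi b_n=\max_{x\ge0}(V_n(x)-\phi x)$. If $k\in\{0,\infty\}$, then $b_n=0$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: the choice of $\theta$.} Let $\Theta$ be the open set of pairs $(\theta,A)$ for which $v(x)>0$ for some $x\ge0$. Since $\mu u\ge qv$, we have $u(x)\to\infty$ as $x\to\infty$, locally uniformly on $\Theta$. By Lemma \ref{shape}(i), $u>0$ on $[0,\infty)$ for parameters in $\Theta$.

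For fixed $A$, the section of $\Theta$ is a half-line $(\theta_0,\infty)$ by Lemma \ref{exist}. Here $\theta_0>-\infty$, because \eqref{volterra} gives $u(0)<0$ for very negative $\theta$. The function
\[
\Gamma(\theta,A)=\int_0^\infty(1-u)^+\rd x-\Big(\min_{[0,\infty)}u-1\Big)^+
\]
is continuous on $\Theta$ and strictly decreasing in $\theta$. It is negative for $\theta>\mu/q$. At $\theta_0$ we have $v\le0$ on $[0,\infty)$, so the integral is infinite. By monotone convergence, $\Gamma\to\infty$ as $\theta\downarrow\theta_0$. Hence $\Gamma=c$ has a unique solution $\theta(A)$, and it is continuous in $A$.

For this solution, $\{u\le1\}$ is a non-empty compact interval $[z_1,z_2]$ by Lemma \ref{shape}(ii). If $c=0$, redefine $z_1=z_2$. Assertion (i) follows, the bound on $v(z_2)$ coming from $qv\le\mu u$. Quasi-convexity also shows that $u$ is non-decreasing on $[z_2,\infty)$. So $\bar v(x)=v(x\wedge z_2)+(x-z_2)^+$ satisfies \eqref{H1} by Lemma \ref{shape}(iii). It satisfies \eqref{H2} because $\int_0^\infty(1-\bar v')^+\rd x=c$, and \eqref{H4} by the definition of $w_A$. If $k=\infty$, take $b_n=0$, and the proof is finished.

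\emph{Step 2: the choice of $A$.} Let $k<\infty$ and $b=\min\{x\ge0;\,u(x)\le\phi\}\le z_1$. The function $\bar v(x)-\phi x$ increases on $[0,b]$ and is non-increasing afterwards. Put
\[
\Xi(A)=\bar v(b)-\phi b-k-A .
\]
For any $\zeta$ with $u(\zeta)<\phi$, quasi-convexity gives $\bar v(b)-\phi b=\theta+\int_0^\zeta(u-\phi)^+\rd x$. The same $\zeta$ serves for all nearby $A$, so $\Xi$ is continuous.

Since $\bar v(b)\le\mu/q$, we have $\Xi(A)<0$ for $A>\mu/q$. On the other hand, $\Xi(A)\le0$ implies $\theta\le A+k$. Then \eqref{eqn} at $0$, together with $w_A(-y)\ge A-\phi y$, gives
\[
-q(A+k)\le\mu u(0)-q\theta=\cK_nv(0)\le\sup_{y>0}\lambda_n(y)(k+\phi y)<\infty .
\]
So $\Xi(A)>0$ for very negative $A$. Let $A=A_n$ be a zero of $\Xi$.

It remains to check \eqref{H3}. For $x<0$ it follows from $w_A(x)\ge A+\phi x$, and for $x\ge b$ from $\bar v'\le\phi$. For $0\le x<b$ it is enough to show that $\theta\ge A$. In this case $u(0)>\phi$. If $\theta<A$, then $\theta-yu(0)-w_A(-y)<0$ for all $y>0$, so $\cK_nv(0)=0$. This gives $\mu u(0)=q\theta\le\mu$, a contradiction. Finally, if $k=0$, then \eqref{H3} forces $b=0$.
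\qed
\end{proof}

\section{Characterization of the maximin strategy}\label{sec:4}

We first show that no strategy can guarantee more than a solution of \eqref{H1}--\eqref{H4}. The unfavourable models are Cram\'er--Lundberg processes with a single claim size, revised at regular dates.

\begin{lem}[Verification from above]\label{upper}
Let $f:\mathbb R\to\mathbb R$ have at most linear growth, be continuous on $(-\infty,0)$ and be $C^1$ on $[0,\infty)$, with $f'(x)=1$ for large $x$. If $f$ satisfies \eqref{H1}--\eqref{H4}, then $V\le f$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Fix $x\ge0$, an admissible $(D,R)$ and $\eta>0$. Let $X^y$ denote the Cram\'er--Lundberg process with claim size $y$, claim rate $\lambda(y)$ and premium rate $\mu+y\lambda(y)$. Let $X^\infty(t)=\mu t$. The corresponding discounted generators are
\[
\mathcal A_yf(\xi)=\mu f'(\xi)-qf(\xi)-\lambda(y)\big[f(\xi)-yf'(\xi)-f(\xi-y)\big],\qquad\mathcal A_\infty f=\mu f'-qf .
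\]
Each of these functions is bounded above on $[0,\infty)$.

By \eqref{H1}, for each $\xi\ge0$ there is $y$ with $\mathcal A_yf(\xi)<\eta$. Since $f$ is right-continuous at $0$, we may take $y\ne\xi$. The inequality then persists near $\xi$. Also $\mathcal A_\infty f(\xi)\le0$ for large $\xi$. Taking a finite subcover and a Lebesgue number, we obtain a Borel map $y(\cdot)$ with finitely many values in $(0,\infty]$ and a constant $C$ such that
\begin{equation}\label{select}
\mathcal A_{y(\xi)}f(\xi')\le\eta+C|\xi'-\xi|,\qquad\xi,\xi'\ge0 .
\end{equation}

For $\varepsilon>0$, define $\rP_\varepsilon$ recursively. Given the path up to $j\varepsilon$, the increments of $X$ on $(j\varepsilon,(j+1)\varepsilon]$ are those of $X^y$ with $y=y(U(j\varepsilon-)^+)$. This makes sense because $U(j\varepsilon-)$ depends only on the path before $j\varepsilon$. Clearly $\rP_\varepsilon\in\mathcal P$, with $\beta\equiv\mu$.

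Under $\rP_\varepsilon$, claims are isolated and $X$ increases between them. Since no transaction takes place while $U<0$, the reserve can become negative only at a claim. Thus $U(\tau)<0$ on $\{\tau<\infty\}$, and \eqref{H4} applies at ruin.

Apply the change of variables formula to $G(t)+\re^{-qt}f(U(t))$, stopped at $\tau$. At a jump time, treat first the claim, then the injection, then the dividend. By \eqref{H2} and \eqref{H3}, transactions do not increase this process. This includes continuous transactions, since $f'\ge1$ if $c=0$ and $f'\le\phi$ if $k=0$. The compensated claim terms form a martingale, as their rates and sizes are bounded. Also, $f$ is bounded below on $[0,\infty)$. Taking expectations, letting $t\to\infty$ and using \eqref{select}, we find that $J=J(x;D,R,\rP_\varepsilon)$ satisfies
\begin{align*}
J&\le f(x)+\frac\eta q+C\,\rE\int_0^\tau\re^{-qt}\big|U(t)-U(\varepsilon\lfloor t/\varepsilon\rfloor-)\big|\,\rd t\\
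&\le f(x)+\frac\eta q+C\varepsilon\,\rE\int_{[0,\tau]}\re^{-qt}\,|\rd U(t)| .
\end{align*}
By \eqref{budget}, we also have $J\le x+C_{\rP_\varepsilon}-(\phi-1)\rE\int_{[0,\tau]}\re^{-qt}\rd R(t)$. Hence, whenever $J\ge f(x)$, the expected discounted variations of $R$ and $D$ are bounded independently of $\varepsilon$. The same is true of $X$. Letting $\varepsilon\downarrow0$ gives $\inf_{\rP}J\le f(x)+\eta/q$, and $\eta$ is arbitrary.
\qed
\end{proof}

The second lemma gives a guarantee that holds in every model.

\begin{lem}[Verification from below]\label{lower}
Let $(D,R)$ be an admissible $(z_1,z_2;b,S)$ strategy, and let $\bar z>z_2$. Let $v:(-\infty,\bar z]\to\mathbb R$ have at most linear growth, be continuous on $(-\infty,0)$ and on $[0,\bar z]$, and be $C^1$ and non-decreasing on $(0,\bar z)$. Suppose that
\begin{itemize}
\item[(i)] $\mu v'-qv\ge\cK v$ on $(0,\bar z)$;
\item[(ii)] $v(z_2)-v(z_1)=z_2-z_1-c$ and $v'(z_2+)=1$;
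\item[(iii)] $v(-d)\le v(b)-k-\phi(b+d)$ for $d\in S$, and $v(-d)\le-\Pi(d)$ for $d\in[0,\infty)\setminus S$;
\item[(iv)] in the reflecting case, $v'(0+)=\phi$ and $v(-d)=v(0)-\phi d$ for small $d>0$.
\end{itemize}
Then $J(x;D,R,\rP)\ge v(x\wedge z_2)+(x-z_2)^+$ for all $x\ge0$ and $\rP\in\mathcal P$.
\end{lem}

\begin{proof}
By (ii), an initial dividend reduces the claim to the case $x\le z_2$. Take a smooth probability density $\rho$ with compact support in $(0,1)$. For small $\delta>0$, put $v_\delta(\xi)=\int v(\xi+\delta s)\rho(s)\,\rd s$ and $\kappa_\delta=\mu v_\delta'-qv_\delta$.

Condition (i) is a family of inequalities that are linear in $v$. Averaging them gives, for $\xi\in[0,z_2]$ and $y>0$,
\[
\kappa_\delta(\xi)\ge0,\qquad v_\delta(\xi-y)-v_\delta(\xi)+yv_\delta'(\xi)\ge-\kappa_\delta(\xi)\,m(y).
\]
If $m_0<\infty$, letting $y\downarrow0$ gives $\frac12v_\delta''\ge-m_0\kappa_\delta$. If $m_0=\infty$, there is no Gaussian part. Since $v'_\delta\ge0$ on $[0,z_2]$, every triplet $(\beta,\sigma,\upsilon)$ obeying \eqref{class} satisfies
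\begin{multline}\label{sub}
\beta v_\delta'(\xi)+\tfrac12\sigma^2v_\delta''(\xi)+\int_0^\infty\big[v_\delta(\xi-y)-v_\delta(\xi)+yv_\delta'(\xi)\big]\upsilon(\rd y)-qv_\delta(\xi)\\
\ge\kappa_\delta(\xi)\Big(1-m_0\sigma^2-\int m\,\rd\upsilon\Big)\ge0,\qquad\xi\in[0,z_2].
\end{multline}

Let $T_j=j\wedge\inf\{t;\,D(t)+R(t)\ge j\}$ and $T=T_j\wedge\tau$. By \eqref{doob}, $D(T)$, $R(T)$ and $U(T)$ are integrable. Write $\widehat U(t)=U(t-)+\Delta X(t)$, and let $D^c,R^c$ be the continuous parts of $D,R$. Apply It\^o's formula to $\re^{-qt}v_\delta(U(t))$. We have $U(t-)\in[0,z_2]$ for $t\le T$, and $|v_\delta(\xi-y)-v_\delta(\xi)|\le C_\delta y$ for $\xi\in[0,z_2]$. The stochastic integrals are therefore martingales, and \eqref{sub} gives
\begin{align*}
\rE\big[\re^{-qT}v_\delta(U(T))\big]\ge v_\delta(x)&+\rE\int_0^T\re^{-qt}\big(v_\delta'(0)\,\rd R^c(t)-v_\delta'(z_2)\,\rd D^c(t)\big)\\
&+\rE\sum_{t\le T}\re^{-qt}\big(v_\delta(U(t))-v_\delta(\widehat U(t))\big).
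\end{align*}

The terms of the sum are bounded in absolute value by $C(\Delta D(t)+\Delta R(t))$, uniformly in $\delta$. Indeed, lump sums have a fixed minimal size, except for injections in the reflecting case, and there $v$ is Lipschitz near $0$ by (iv). Also $v_\delta\to v$ pointwise, because $v$ is right-continuous. Let $\delta\downarrow0$. Dominated convergence and (ii)--(iv) give
\begin{align*}
v(x)&\le\rE\big[G(T)+\re^{-qT}v(U(T))\big]\\
&\le\rE\big[G(T)-\re^{-q\tau}\Pi(-U(\tau))\mathbf 1_{\{\tau\le T_j\}}\big]+|v(z_2)|\,\rE\,\re^{-qT_j}.
\end{align*}
Together with \eqref{budget} and $\phi>1$, this bounds the expected discounted injections uniformly in $j$. The same then holds for the dividends and for all other costs. Since $T_j\to\infty$, monotone convergence completes the proof.
\qed
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $m$ be a moment function with $1/m$ convex. Let $\mu,q>0$, $c\ge0$ and $\phi>1$, and assume (C1) or (C2). Then there is a $(z_1,z_2;b,S)$ strategy that is maximin for every $x\ge0$. It has $z_1=z_2$ if and only if $c=0$. On $(0,\infty)$, the value $V$ is continuously differentiable and is the limit of the functions $V_n$ of Proposition \ref{tuned}.

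If $k<\infty$, then $b$ maximizes $V(x)-\phi x$. A deficit $d$ is covered if $V(b)-k-\phi(b+d)>-\Pi(d)$, and it is not covered if the opposite strict inequality holds.
\end{thm}

\begin{proof}
\emph{Step 1: compactness.} By Lemma \ref{upper}, $V\le V_n$. With \eqref{finite} and Proposition \ref{tuned}, this gives
\[
-\infty<V(0)\le\theta_n\le\frac\mu q,\qquad\theta_n+z_{2,n}-c\le v_n(z_{2,n})\le\frac\mu q .
\]
If $k<\infty$, then also $\theta_n-k\le A_n\le\mu/q$. Along a subsequence, $(A_n,b_n,z_{1,n},z_{2,n})$ therefore converges to some $(A,b,z_1,z_2)$.

Lemma \ref{shape}(i) gives
\begin{equation}\label{ubounds}
u_n(x)\le\re^{qx/\mu}\ \ (x\ge z_{2,n}),\qquad xu_n(x)\le\re^{qx/\mu}\big(v_n(x)-\theta_n\big)\ \ (x>0).
\end{equation}
So the $v_n$ are locally bounded on $[0,\infty)$ and the $u_n$ are locally bounded on $(0,\infty)$, uniformly in $n$. By Helly's theorem, along a further subsequence, $u_n\to u$ pointwise and $v_n\to v$ locally uniformly on $(0,\infty)$. Here $v$ is a primitive of $u\ge0$, and $\re^{-qx/\mu}u(x)$ is non-increasing. Put $v(0)=v(0+)$, which is finite, and $v=w_A$ on $(-\infty,0)$. Passing to the limit in \eqref{eqn} gives
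\begin{equation}\label{touch}
v(x)-yu(x)-v(x-y)\le\big(\mu u(x)-qv(x)\big)m(y),\qquad x,y>0,
\end{equation}
first for $y\ne x$ and then, by continuity, for $y=x$.

\emph{Step 2: regularity.} Letting $x$ decrease to a given point, we see that \eqref{touch} also holds with $u(x+)$ in place of $u(x)$. Divide by $y$ and let $y\downarrow0$. By \eqref{m}, $u(x-)\le u(x+)$. Monotonicity gives the reverse inequality, so $u$ is continuous. By monotonicity again, $u_n\to u$ locally uniformly on $(0,\infty)$. Now \eqref{touch} is condition (i) of Lemma \ref{lower}, for any $\bar z>z_2$.

Bounded convergence gives $\int_{z_1}^{z_2}(1-u)\,\rd x=c$. Together with Proposition \ref{tuned}(i), this shows that $z_1=z_2$ exactly when $c=0$. If $z_2>0$, then $u(z_2)=1$. If $z_2=0$, then $c=0$, so $1\le u(x)\le\re^{qx/\mu}$ by \eqref{ubounds} and $u(0+)=1$. Thus condition (ii) holds.

In both cases $v_n(z_{2,n})\to v(z_2)$; for $z_2=0$, use the first bound in \eqref{ubounds}. Hence $V_n\to\bar v$ on $(0,\infty)$, where $\bar v(x)=v(x\wedge z_2)+(x-z_2)^+$. Since $V_n$ increases on $[0,\infty)$, we also have $\limsup V_n(0)\le\bar v(0)$ and $\limsup V_n(b_n)\le\bar v(b)$. Consequently $V\le\bar v$ on $[0,\infty)$, and, if $k<\infty$,
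\begin{equation}\label{Ak}
A+k=v(b)-\phi b=\max_{x\ge0}\big(\bar v(x)-\phi x\big).
\end{equation}

Next let $y\downarrow x$ in \eqref{touch}, and then $x\downarrow0$. Since $xu(x)\le\re^{qx/\mu}(v(x)-v(0))\to0$ and $m(x)=o(x)$, we obtain
\begin{equation}\label{zero}
v(0)\le w_A(0).
\end{equation}

\emph{Step 3: the set $S$.} If $k=\infty$, take $S=\emptyset$. Otherwise put $\chi(d)=A-\phi d+\Pi(d)$.

Let $0<k<\infty$, and take $S=\{\chi>0\}$. If $b=0$, then $A<v(0)\le w_A(0)$ by \eqref{Ak} and \eqref{zero}. So $\chi(0)<0$, and $S$ is disjoint from a neighbourhood of $0$.

Let $k=0$. Then $b=0$, $A=v(0)$ and $u(0+)\le\phi$. By (C1) or (C2), either $\chi\le0$ near $0$ or $\chi\ge0$ near $0$. In the first case take $S=\{\chi>0\}$. Otherwise take $S=\{\chi\ge0\}$, which is the reflecting case. Then $v(-y)=v(0)-\phi y$ for small $y$, and letting $x\downarrow0$ in \eqref{touch} gives $(\phi-u(0+))y\le Cm(y)$. By \eqref{m}, $u(0+)=\phi$. In particular $z_2>0$, and condition (iv) holds.

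In every case the $(z_1,z_2;b,S)$ strategy is well defined and admissible. Condition (iii) follows from the definition of $w_A$, \eqref{Ak} and \eqref{zero}. By Lemma \ref{lower}, the strategy guarantees $\bar v\ge V$. It is therefore maximin, and $V=\bar v$. The limit $\bar v$ does not depend on the subsequence, so the whole sequence $V_n$ converges to $V$.
\qed
\end{proof}

The convexity condition cannot be weakened.

\begin{thm}\label{converse}
Let $m$ be a moment function such that $1/m$ is not convex. Let $q>0$, $c=0$ and $k=\infty$. There are $\mu>0$ and a bounded, continuous, non-decreasing penalty $\Pi\ge0$ for which no $(z_1,z_2)$ strategy is maximin for all $x\ge0$.
\end{thm}

\begin{proof}
\emph{Step 1: the data.} The function $\lambda$ exceeds one of its chords somewhere. Let $a>0$ be a point where the excess is largest. At the right end of the chord, $\lambda$ lies strictly below its tangent at $a$. Hence
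\[
s^*:=\sup_{x>0}\frac{\lambda(a)-\lambda(a+x)}{x}\in\big(|\lambda'(a)|,\infty\big).
\]
For $s\in(|\lambda'(a)|,s^*]$, put $L=q/s$, $\mu=L\lambda(a)$ and
\[
H(x)=qx-\mu+L\lambda(a+x)=L\big[sx-\lambda(a)+\lambda(a+x)\big].
\]
Let $f$ solve
\begin{equation}\label{lin}
\big(\mu+(a+x)\lambda(a+x)\big)f'(x)-\big(q+\lambda(a+x)\big)f(x)=H(x),\qquad f(0)=0 .
\end{equation}

There are $0<x_1<x_2$ such that $H>0$ on $(0,x_1]\cup[x_2,\infty)$ for all $s$ near $s^*$. For $s=s^*$ we have $H\ge0$, so $f>0$ and $f'>0$ on $(0,\infty)$. These two inequalities persist for $s$ slightly below $s^*$: on $[x_1,x_2]$ by continuity in $s$, and elsewhere by the sign of $H$. Fix such an $s<s^*$. Then $H(0)=0$, and $H(x^*)<0$ for some $x^*>0$.

For $0<\eta\le a/2$, put
\[
\Pi(d)=(L+a)\big(1-(a-d)^+/\eta\big)^+,\qquad g(d)=\Pi(d)-d .
\]
If $\eta$ is small, then
\begin{equation}\label{spike}
\lambda(x+d)\,g(d)\le L\lambda(x+a),\qquad 0\le x\le x^*,\ d>0 .
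\end{equation}
This is clear for $d\ge a$ and for $d\le a-\eta$. For $d=a-t$ with $0\le t\le\eta$, we have $g(d)\le L(1-t/\eta)$ and $\lambda(x+d)\le(1+Ct)\lambda(x+a)$, with $C$ independent of $\eta$. So it suffices to take $\eta\le1/C$.

\emph{Step 2: lower bounds on $V$.} Consider a strategy that keeps $U\le x^*$. Integration by parts gives
\[
J=x+\rE\int_0^\tau\re^{-qt}\big(\beta_t-qU(t)\big)\rd t-\rE\big[\re^{-q\tau}g(-U(\tau))\mathbf 1_{\{\tau<\infty\}}\big].
\]
We have $g(0)=0$, and a positive deficit can arise only from a claim. By the compensation formula, \eqref{spike} and \eqref{class}, the last expectation is at most $\rE\int_0^\tau\re^{-qt}L\lambda(U(t)+a)\,\rd t$. Thus, for every $\rP\in\mathcal P$,
\begin{equation}\label{JH}
J\ge x-\rE\int_0^\tau\re^{-qt}H(U(t))\,\rd t .
\end{equation}
The $(0,0)$ strategy now shows that $V(0)\ge0$.

Choose $\delta\in(0,x^*)$ with $H<0$ on $[x^*-\delta,x^*]$. Starting from $x^*$, reflect at $x^*$ until the first time $T$ at which $U$ falls below $x^*-\delta$, and then use the $(0,0)$ strategy. Since $\beta\ge0$, the event $\{T\le t\}$ implies $\sup_{s\le t}|M(s)|\ge\delta/2$. By \eqref{doob}, there is $t>0$ with $\rP(T>t)\ge1/2$ for all $\rP\in\mathcal P$. So \eqref{JH} gives $V(x^*)>x^*$.

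\emph{Step 3: upper bounds for $(z_1,z_2)$ strategies.} Fix such a strategy and consider the following model. Until the first claim, the premium rate is $\mu+(U+a)\lambda(U+a)$, and a claim of size $U+a$ arrives at rate $\lambda(U+a)$. After that claim, $X$ has drift $\mu$ only. The reserve is deterministic before the claim, so this defines an element of $\mathcal P$.

If $z_2=0$, then
\[
J=x+\frac{\mu+a\lambda(a)-\lambda(a)\Pi(a)}{q+\lambda(a)}=x,
\]
so the strategy is not maximin at $x^*$.

Let $z_2>0$ and $x=0$. By \eqref{lin}, the function $v(\xi)=\xi+f(\xi)$ satisfies
\[
\big(\mu+(a+\xi)\lambda(a+\xi)\big)v'(\xi)+\lambda(a+\xi)\big(-\Pi(a)-v(\xi)\big)-qv(\xi)=0 .
\]
Since $v(0)=0$, Dynkin's formula gives
\[
J=-\rE\Big[f'(z_2)\int_0^\tau\re^{-qt}\rd D^c(t)+\big(f(z_2)-f(z_1)\big)\sum_{t<\tau}\re^{-qt}\mathbf 1_{\{\Delta D(t)>0\}}\Big].
\]
This is negative, because $f'>0$ on $(0,\infty)$ and dividends are paid with positive probability. So the strategy is not maximin at $0$.
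\qed
\end{proof}

\begin{rem}
The models in $\mathcal P$ may vary with time and history. For a fixed but unknown SNL process obeying \eqref{class}, $V$ is a guaranteed lower bound, and we do not claim that it is the best such bound. Upward jumps and the case $\mu\le0$ are not treated here.
\end{rem}

\section{An example}\label{sec:5}

Let $m(y)=y^2/\sigma^2$, so that only the bound $\sigma^2$ on the variance per unit time is known. Let injections be compulsory, as in \cite{WWW}, and let $c=k=0$.

\begin{prop}\label{example}
In this setting, put $r=\sigma\sqrt{(\phi-1)/q}$. For every $\mu>0$ there is $z\in[r/2,r]$ such that reflection at $0$ and at $z$ is maximin, and
\[
V(x)=x-z+\frac\mu q-\frac r2,\qquad x\ge z .
\]
\end{prop}

\begin{proof}
Consider the system
\[
h'=p,\qquad p'=-\frac{2\mu p^2+qu}{2(\sigma^2p+\mu h)},\qquad\text{where }u=\phi-2hp .
\]
Solve it backwards from a terminal point at which $h=\sqrt{(\phi-1)r/2}$ and $p=h/r$. At that point $u=1$ and $2\sigma^2p^2=qr$. Put $Y=h/p$ and $Q=qYu-2\sigma^2p^2$. While $h$, $p$ and $u$ are positive, we have
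\[
p'<0,\qquad Y'>1,\qquad u'=\frac{Q}{\sigma^2+\mu Y},\qquad Q'>\frac{qY}{\sigma^2+\mu Y}\,Q .
\]
As $Q=0$ at the terminal point, $Q<0$ and $u>1$ to its left. The bound $|p'|\le\mu p/\sigma^2+q\phi/(2\sigma^2p)$ prevents blow-up. So the solution continues until $h=0$, which happens at a distance $z\le r$ because $Y'>1$. Place the origin there. Then
\[
\frac{(\phi-1)r}{2}=h(z)^2=\int_0^z(\phi-u)\,\rd x\le(\phi-1)z,
\]
so $z\ge r/2$.

Continue the solution slightly beyond $z$, and put $h=0$ on $(-\infty,0)$. Let $v(x)=v(0)+\phi x-h(x)^2$, with $v(0)$ chosen so that $v(z)=\mu/q-r/2$. Then $v'=u$. Moreover $\mu u-qv=\sigma^2p^2$ for $x\ge0$, since both sides agree at $z$ and have the same derivative.

Let $x>0$. Concavity of $h$ on the positive axis gives $h(x-y)^2\le(h(x)-p(x)y)^2$ for all $y>0$, with equality at $y=Y(x)\ge x$. Equivalently,
\[
v(x)-yu(x)-v(x-y)\le p(x)^2y^2,
\]
with equality at $y=Y(x)$. Hence $\cK v=\sigma^2p^2=\mu v'-qv$, and Lemma \ref{lower} applies. The strategy guarantees $\bar v(x)=v(x\wedge z)+(x-z)^+$.

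For $s>0$, the choice $y=r+s$ gives
\[
\cK\bar v(z+s)\ge\frac{qr}{2}\cdot\frac{r^2}{(r+s)^2}\ge\frac{qr}{2}-qs=\mu-q\bar v(z+s).
\]
Also $1\le\bar v'\le\phi$ on $\mathbb R$. So Lemma \ref{upper} applies to $\bar v(\cdot+\varepsilon)$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $V=\bar v$.
\qed
\end{proof}

For the parameters $\mu=1$, $\sigma=0.36$, $q=0.05$ and $\phi=1.05$ used in \cite{WWW}, but with $c=0$, we get $0.18\le z\le0.36$ and $V(z)=19.82$.

For $x\ge z$, the worst-case loss relative to the frictionless value $x+\mu/q$ is $z+r/2\le3r/2$. A loss of $r$ is unavoidable even in one fixed and fully known L\'evy model. Indeed, let $f(\xi)=\mu/q-r+\min\{\xi,\phi\xi\}$. Then $\mathcal A_rf(\xi)=q(r-\xi)-q(r-\xi)^+\le0$ for $\xi\ge0$. By the computation in Lemma \ref{upper}, no strategy earns more than $x+\mu/q-r$ under $X^r$.

By contrast, fitting a Brownian motion to the mean and variance can be costly. Let $\alpha_+>0>-\alpha_-$ be the roots of $\frac12\sigma^2\alpha^2+\mu\alpha=q$. The optimal Brownian barrier $z_B$ (see \cite{APP07}) solves
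\[
\alpha_-\re^{-\alpha_+z_B}+\alpha_+\re^{\alpha_-z_B}=\phi(\alpha_++\alpha_-),
\]
so $z_B\sim\alpha_-^{-1}\log\phi$ as $\phi\to\infty$. The process $X^{2z_B}$ has the same mean and variance, and under it each claim forces an injection of at least $z_B$. The Brownian barrier then loses at least $(\phi-1)\sigma^2/(4qz_B)$. This is of order $\phi/\log\phi$, whereas the maximin strategy loses at most $3r/2$, of order $\sqrt\phi$, for $x\ge r$.

\begin{thebibliography}{99}
\bibitem{WWW} Wang, W., Wang, Y., Wu, X.: Dividend and capital injection optimization with transaction cost for spectrally negative L\'evy risk processes. arXiv:1807.11171
\bibitem{JMP} Junca, M., Moreno-Franco, H., P\'erez, J.L.: Optimal bail-out dividends problem with transaction cost and capital injection constraint. arXiv:1808.02182
\bibitem{APP07} Avram, F., Palmowski, Z., Pistorius, M.R.: On the optimal dividend problem for a spectrally negative L\'evy process. Ann. Appl. Probab. 17, 156--180 (2007)
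\bibitem{Noba} Noba, K.: On the optimality of double barrier strategies for L\'evy processes. Stochastic Process. Appl. 131, 73--102 (2021)
\bibitem{Gerber} Gerber, H.U.: Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. Mitt. Verein. Schweiz. Versicherungsmath. 69, 185--228 (1969)
\bibitem{AM} Azcue, P., Muler, N.: Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. Math. Finance 15, 261--308 (2005)
\bibitem{APP15} Avram, F., Palmowski, Z., Pistorius, M.R.: On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. Ann. Appl. Probab. 25, 1868--1935 (2015)
\bibitem{L08} Loeffen, R.: On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. Ann. Appl. Probab. 18, 1669--1680 (2008)
\bibitem{L09} Loeffen, R.: An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. Insurance Math. Econom. 45, 41--48 (2009)
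\bibitem{LR} Loeffen, R., Renaud, J.-F.: De Finetti's optimal dividends problem with an affine penalty function at ruin. Insurance Math. Econom. 46, 98--108 (2010)
\bibitem{GK} Gajek, L., Kuci\'nski, \L.: Complete discounted cash flow valuation. Insurance Math. Econom. (2017)
\bibitem{LP} Loeffen, R., Palmowski, Z.: Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. arXiv:2612.48233
\bibitem{CCY} Chakraborty, P., Cohen, A., Young, V.R.: Optimal dividends under model uncertainty. arXiv:2109.09137
\bibitem{BDG} Boonen, T.J., Dela Vega, E.J.C., Garces, L.P.D.M.: Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350
\bibitem{ADF} Azze, A., D'Auria, B., Ferrari, G.: Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646
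\bibitem{Scarf} Scarf, H.: A min-max solution of an inventory problem. In: Studies in the Mathematical Theory of Inventory and Production, pp. 201--209. Stanford University Press (1958)
\bibitem{BC} Brockett, P.L., Cox, S.H.: Optimal ruin calculations using partial stochastic information. Trans. Soc. Actuaries 36 (1984)
\bibitem{DS} Dubins, L.E., Savage, L.J.: A Tchebycheff-like inequality for stochastic processes. Proc. Natl. Acad. Sci. USA 53, 274--275 (1965)
\bibitem{NN} Neufeld, A., Nutz, M.: Nonlinear L\'evy processes and their characteristics. Trans. Amer. Math. Soc. 369, 69--95 (2017)
\bibitem{HST} Harrison, J.M., Sellke, T.M., Taylor, A.J.: Impulse control of Brownian motion. Math. Oper. Res. 8, 454--466 (1983)
\bibitem{KLRS} Kruk, \L., Lehoczky, J., Ramanan, K., Shreve, S.: An explicit formula for the Skorokhod map on $[0,a]$. Ann. Probab. 35, 1740--1768 (2007)
\end{thebibliography}

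\end{document}
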